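# Finite-Sample Strong Learning of Anchored Tree Adjoining Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is about recovering a probabilistic tree adjoining grammar, both its productions and their probabilities, from a sample of its derived trees. Clark (2021a), building on Clark and Fijalkow (2020), showed that this can be done in the limit under three conditions: anchoring, strict upward monotonicity and local unambiguity. He pointed out that the conditions are not necessary, and that the theorem does not say how much data is needed.

We address both points. Keeping only anchoring, we learn every grammar that is the unique smallest anchored grammar for its distribution. This class strictly contains Clark's, and unlike his it is decidable. We give explicit sample bounds in terms of the alphabet size and simple bounds on the parameters. We also show that the earlier algorithm has no computable bound of this kind, even on its own class.

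The main step is to prove that two anchored grammars with different distributions already differ on a tree of polynomial size, however ambiguous they are.

## 2 Definitions

We state the results in the body of the paper and prove them in the appendix.

The grammars are the footed context-free tree grammars of Clark (2021a), which have the same string languages as tree adjoining grammars. The alphabet $\Sigma$ has $n\ge 2$ terminals, each of rank 0 or 2, and $|t|$ is the number of nodes of a tree $t$. Nonterminals of rank 0 derive trees. Those of rank 2 derive *stubs*: trees in which one node, the foot, has two gaps $x$ as its children.

A *lexical* production $A\to a$ rewrites a nonterminal as a terminal of the same rank. The *branching* productions are

$$A\to B(C,D),\qquad A\to B(C,D(x,x)),\qquad A\to B(D(x,x),C),$$

where $A$ has rank 0 in the first form and rank 2 in the others. The start symbol $S$ has rank 0 and occurs on no right-hand side. An *environment* $e$ is a tree with one gap node, and $e\odot s$ is the result of putting the tree or stub $s$ in its place.

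Given real weights $\theta$ on the productions, $z_A(t)$ is the total weight of the derivations of $t$ from $A$, and $\mathbb P_\theta=z_S$. A *target* is a weighted grammar in which:

- the weights are positive and sum to one at each nonterminal;
- $\mathbb P_\theta$ has total mass one;
- every symbol is used in some derivation from $S$.

A learner *strongly learns* a target if, for all $\epsilon,\delta\in(0,1)$ and all large enough $N$, the following holds with probability at least $1-\delta$ on $N$ independent trees: the output is isomorphic to the target, and every parameter is correct to within $\epsilon$. Clark's bottom-up parameters are continuous functions of ours near any target of finite expected size, so convergence carries over to them.

## 3 Structural conditions

We start with the earlier conditions.

**Definition 3.1.** A grammar is *anchored* if each nonterminal $A$ has a production $A\to a$, of nonzero weight, whose terminal occurs in no other production.

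It is *strictly upward monotonic* (SUM) if adding any production enlarges its tree language.

It is *locally unambiguous* (LUA) if for each production $\pi$ the language contains a tree $e\odot s$ in all of whose derivations this occurrence of $s$ is the yield of a subderivation with root $\pi$.

Let $\mathcal C$ be the class of targets with all three properties. Clark's theorem is that his Algorithm A strongly learns $\mathcal C$.

We compare the sizes of grammars first by the number of nonterminals and then by the number of productions.

**Definition 3.2.** An anchored target is *identifiable* if every anchored target with the same distribution and no greater size is isomorphic to it, with the same probabilities.

When this fails, the target has an anchored rival, at least as small, that no amount of data can rule out.

For an example, take

$$S\to s\mid F(A,A)\mid F(A,B)\mid F(B,A)\mid F(B,B),$$
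$$F\to f,\qquad A\to a\mid c,\qquad B\to b\mid c,$$

where the four branching probabilities form a nonsingular matrix. Adding $A\to b$ does not change the language, and any $c$ can come from either $A$ or $B$. So both SUM and LUA fail.

The grammar is nevertheless identifiable. The table of probabilities of the trees $f(\cdot,\cdot)$ has rank two. A rival of no greater size therefore has exactly two rank-0 nonterminals besides $S$, and their emission vectors lie in the plane spanned by those of $A$ and $B$. Anchoring gives each a zero among the coordinates $a,b,c$, and the only such probability vectors in that plane are those of $A$ and $B$. The table then fixes the remaining probabilities.

Our positive results rest on the following theorem.

**Theorem 1.** *There is an effectively given increasing polynomial $L(n)=O(n^{25})$ such that two anchored real-weighted grammars over $\Sigma$ that agree on all trees with at most $L(n)$ nodes agree on all trees.*

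For an integer $M\ge2$, call a target *$M$-bounded* if every production has probability at least $1/M$ and a derivation from any nonterminal uses at most $M$ productions in expectation. Our learner, Algorithm B, receives only the sample and $\delta$.

**Theorem 2.**

*(a) Algorithm B, run with $\delta=1/N$, strongly learns every identifiable target. These targets form a proper superclass of $\mathcal C$. It is decidable whether an anchored target with rational probabilities is identifiable.*

*(b) For every $M$-bounded target in $\mathcal C$, Algorithm B achieves accuracy $\epsilon$ with probability at least $1-\delta$ whenever*

$$N\ \ge\ M^{c(n)}\,\epsilon^{-2}\log(2/\delta),\qquad c(n)=2^{O(n^4\log n)}.$$

*(c) Suppose that the probabilities of an anchored target are multiples of $1/M$. From*

$$M^{O(n^{25})}\log(2/\delta)$$

*trees, with probability at least $1-\delta$, the rational version of Algorithm B returns a grammar with exactly the target distribution. If the target is identifiable, it returns the target itself, up to isomorphism and with its exact probabilities. For $M\ge3$ and $n\ge5$, any learner needs $M^{n-4}/3$ trees to do this with probability $2/3$, even within $\mathcal C$.*

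The dependence on $\epsilon$ and $\delta$ in (b) is optimal, since $\mathcal C$ contains the biased coins $S\to a\mid b$. The next theorem shows that such bounds cannot come from a closer analysis of the earlier algorithm.

**Theorem 3.** *Membership of $\mathcal C$ is undecidable. There is no computable $N_0(n,M)$ such that Algorithm A finds the structure of every $M$-bounded target in $\mathcal C$ with probability at least $1/2$ whenever $N\ge N_0(n,M)$.*

## 4 Discussion

The closest work is the line that begins with Clark and Fijalkow (2020), who take anchors from Stratos et al. (2016). After the tree result, Clark (2021b) relaxed the normal form for context-free grammars, and Clark (2021c) learned some well-nested multiple context-free grammars from strings. These are all consistency theorems. The sample bounds of Cohen and Smith (2012) concern log-loss rather than recovery of the grammar.

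Algorithm A rejects a production only after seeing an environment in which it would overgenerate, and the smallest such environment can be uncomputably large. Theorem 1 shows that a wrong grammar always gives a wrong probability to some small tree, even when its language first goes wrong on a very large one.

Searching through grammars for a simple one that fits the data goes back to Horning (1969), and the consistency of such a search is a compactness argument. What Theorem 1 adds is decidability and the bounds. For unrestricted grammars, even a computable bound in Theorem 1 would decide multiplicity equivalence of context-free grammars, which as far as we know is still open (Forejt et al., 2014).

Its proof borrows several ideas. The dimension argument is that of Schützenberger (1961), and running it over a division ring follows Harju and Karhumäki (1991). We embed free series in skew series in the manner of Jategaonkar (1969), and adapt the bound of Sain and Massey (1969) on the delay in inverting a linear system. Decomposition into spines is familiar from Fujiyoshi and Kasai (2000).

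Some limitations remain. We still assume anchors and observe derived trees. For a fixed alphabet Algorithm B takes time polynomial in the size of the sample, but unlike Algorithm A it is not polynomial in $n$. Part (c) shows that sample size exponential in $n$ is unavoidable; we do not know whether the second exponential in (b) is needed. We have not tried to optimise the exponent 25.

## References

S. Basu, R. Pollack and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

A. Clark. 2021a. Strong learning of probabilistic tree adjoining grammars. *Proceedings of SCiL*, 406–414.

A. Clark. 2021b. Beyond Chomsky normal form: Extending strong learning algorithms for PCFGs. *Proceedings of ICGI*, PMLR 153:4–17.

A. Clark. 2021c. Strong learning of some probabilistic multiple context-free grammars. *Proceedings of the 17th Meeting on the Mathematics of Language*, 23–37.

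A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8:409–422.

S. B. Cohen and N. A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3).

P. C. Fischer and A. L. Rosenberg. 1968. Multitape one-way nonwriting automata. *Journal of Computer and System Sciences*, 2:88–101.

V. Forejt, P. Jančar, S. Kiefer and J. Worrell. 2014. Language equivalence of probabilistic pushdown automata. *Information and Computation*, 237:1–11.

A. Fujiyoshi and T. Kasai. 2000. Spinal-formed context-free tree grammars. *Theory of Computing Systems*, 33:59–83.

T. Harju and J. Karhumäki. 1991. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78:347–355.

J. J. Horning. 1969. *A Study of Grammatical Inference*. PhD thesis, Stanford University.

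A. V. Jategaonkar. 1969. Ore domains and free algebras. *Bulletin of the London Mathematical Society*, 1:45–46.

M. K. Sain and J. L. Massey. 1969. Invertibility of linear time-invariant dynamical systems. *IEEE Transactions on Automatic Control*, 14:141–149.

M. P. Schützenberger. 1961. On the definition of a family of automata. *Information and Control*, 4:245–270.

K. Stratos, M. Collins and D. Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *Transactions of the ACL*, 4:245–257.

# Appendix

Sections 5 and 6 prove Theorem 1. Section 7 treats the class $\mathcal C$ and proves Theorem 3. Section 8 gives the learner and proves Theorem 2.

## 5 Power series

We may assume that $\Sigma$ has a terminal of rank 2. Let $\Gamma$ be a finite alphabet of letters $y_j$, where $j=(b,p)$ consists of a rank-2 terminal $b$ and a *slot* $p$ from some finite set. Write $y_p$ for the column $(y_{b,p})_b$.

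We work in the ring $\mathbb R\langle\langle\Gamma\rangle\rangle$ of noncommutative power series. The *order* of a series is the length of a shortest word in its support.

A family $g_j=y_j+(\text{longer words})$ is a system of *coordinates*: every series can be written uniquely as a series in the $g_j$, and its order is unchanged. Define right derivatives by

$$r=\operatorname{const}(r)+\sum_j(D^g_jr)\,g_j .$$

They satisfy $D^g_j(rr')=r\,D^g_jr'+(D^g_jr)\operatorname{const}(r')$. Write $D^g_pr$ for the row $(D^g_{b,p}r)_b$.

Throughout this section $g$ and $g'$ are coordinates with

$$y_p=(1-R)g_p=(1-R')g'_p\quad\text{for every slot }p. \tag{1}$$

Here $R$ and $R'$ are square matrices whose entries are linear forms in $g$ and $g'$ respectively. With $U=(1-R)^{-1}$, we have

$$D^y_pr=(D^g_pr)U,\qquad D^{g'}_pr=(D^g_pr)U(1-R'). \tag{2}$$

A finite-dimensional real space of series is *stable* if it is closed under every $D^g_j$. A nonzero member of a stable space has order less than its dimension, because the successive derivatives along a shortest word have distinct orders.

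**Lemma 5.1.** *If $V$ is stable, $r\in V$ and $p$ is a slot, then $V$ and the at most $n$ entries of $D^y_pr$ span a stable space.*

*Proof.* The row $h=D^y_pr$ satisfies $h=D^g_pr+hR$, and each $D^g_jR$ is a real matrix. ∎

Let $\Gamma_1\subseteq\Gamma$ consist of all the letters of some of the slots. Let $v_1,\dots,v_q$ be the entries of $R'$, so $q\le n^2$.

**Lemma 5.2.** *Suppose that the entries of $R$, and a stable space $V$ of dimension $\kappa$, lie in $\mathbb R\langle\langle\Gamma_1\rangle\rangle$. Let*

$$E=r_0+\sum_{i=1}^q r_iv_i\ne0,\qquad r_0,\dots,r_q\in V.$$

*Then, in the coordinates $g'$, the support of $E$ contains a word with at most one letter outside $\Gamma_1$ and length at most $\beta=q+(q+1)(\kappa+qn)$.*

*Proof.* Suppose that there is no such word. We show that $E=0$.

*Formal derivatives.* For a row $\ell=(\ell_0,\dots,\ell_q)$ over $\mathbb R\langle\langle\Gamma_1\rangle\rangle$, put $\operatorname{val}\ell=\ell_0+\sum_{i\ge1}\ell_iv_i$. Let $c_{ij}=D^{g'}_jv_i\in\mathbb R$. For $j=(b,p)$, equation (2) gives

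$$D^{g'}_j\operatorname{val}\ell=h_b+\sum_{i\ge1}\ell_ic_{ij}-\sum_{b'}h_{b'}R'_{b',b},\qquad h=(D^g_p\ell_0)U.$$

Define $\Delta_j\ell$ to have $h_b+\sum_i\ell_ic_{ij}$ in position 0, $-h_{b'}$ in the position of $R'_{b',b}$, and zero elsewhere. Then $\operatorname{val}\Delta_j\ell=D^{g'}_j\operatorname{val}\ell$.

The $g_j$ with $j\in\Gamma_1$ are coordinates for $\mathbb R\langle\langle\Gamma_1\rangle\rangle$. So $\Delta_j\ell$ is again a row over that ring, and $h=0$ when $j\notin\Gamma_1$.

*A division ring.* Let $\mathbb F$ be the field of real rational functions in commuting variables $\xi_{j,i}$, for $j\in\Gamma_1$ and $i\in\mathbb Z$. Let $\alpha$ be the automorphism $\xi_{j,i}\mapsto\xi_{j,i+1}$, and let $\mathbb F_0$ be the subfield using only $i\ge0$.

The Laurent series $\sum_{k\ge k_0}X^kc_k$ with $c_k\in\mathbb F$, multiplied by the rule $cX=X\alpha(c)$, form a division ring $\mathbb D$. Write $\nu$ for the least exponent occurring in a series or a vector of series. Let $\Lambda$ be the subring with $k\ge0$ and $c_k\in\mathbb F_0$. Its elements with $\nu=0$ are units of $\Lambda$, so for $a,a'\in\Lambda$,

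$$\nu(a)\le\nu(a')\ \Longrightarrow\ a'\in a\Lambda. \tag{3}$$

The substitution $g_j\mapsto X\xi_{j,0}$ sends $g_{j_1}\cdots g_{j_k}$ to $X^k\xi_{j_1,k-1}\cdots\xi_{j_k,0}$. It therefore embeds $\mathbb R\langle\langle\Gamma_1\rangle\rangle$ in $\Lambda$ and turns order into $\nu$.

Choose $\alpha(\mathbb F_0)$-linear maps $\chi_j:\mathbb F_0\to\alpha(\mathbb F_0)$ with $\chi_j(\xi_{j,0})=1$ and $\chi_j(\xi_{i,0})=0$ for $i\ne j$. The formula

$$D^g_j\sum_{k\ge1}X^kc_k=\sum_{k\ge1}X^{k-1}\alpha^{-1}(\chi_j(c_k))$$

extends $D^g_j$ from series with zero constant term to all of $X\Lambda$. This extension is left $\Lambda$-linear, because $X^icX^kc'=X^{i+k}\alpha^k(c)c'$ and $\alpha^k(c)\in\alpha(\mathbb F_0)$ for $k\ge1$. Hence $\Delta_j$ extends to a left $\Lambda$-linear map on the rows $\ell\in\Lambda^{q+1}$ with $\ell_0\in X\Lambda$.

*A basis.* Start with the row $(r_0,\dots,r_q)$. As long as some $\Delta_j$ with $j\in\Gamma_1$ takes a chosen row outside the left $\mathbb D$-span of the chosen rows, add that image.

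This ends with a matrix $T$ of $m\le q+1$ independent rows, each obtained from the first by at most $q$ operators. By Lemma 5.1 its entries lie in a stable space $V'\subseteq\mathbb R\langle\langle\Gamma_1\rangle\rangle$ of dimension at most $\kappa'=\kappa+qn$.

*A bound on cancellation.* We claim that for a row $d\in\mathbb D^m$,

$$\nu(dT)\ge0\ \Longrightarrow\ \nu(d)\ge-m\kappa'. \tag{4}$$

For a row $T_i$, consider its left quotients $w^{-1}T_i$ by words in the coordinates $g$. They are the rows of a Hankel matrix whose columns are members of $V'$, so they span a real space of dimension at most $\kappa'$. Let $Y$ be the left $\mathbb F$-span of all these quotients, for all $i$. Then $\dim Y\le m\kappa'$.

Write $[\,\cdot\,]_+$ for the part with nonnegative exponents. Since $X^{-k}g_w\in\mathbb F$ when $|w|=k$,

$$[X^{-k}T_i]_+=\sum_{|w|=k}(X^{-k}g_w)(w^{-1}T_i)\in Y.$$

So $[d'T]_+\in Y$ whenever $d'$ has only negative exponents.

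Now suppose that $\nu(dT)\ge0$ and $\nu(d)=-K<0$. For $0\le i<K$ put $d_i=X^id-[X^id]_+$. These rows have distinct values of $\nu$, so they are left independent over $\mathbb F$. So are the $d_iT$, since the rows of $T$ are independent. But $d_iT=X^idT-[X^id]_+T$ has no negative exponents, and so lies in $Y$. Thus $K\le m\kappa'$, proving (4).

*Closure.* Let $\mathcal M=\mathbb D^mT\cap\Lambda^{q+1}$. Write $r\mapsto\bar r$ for the homomorphism that deletes all words containing a letter outside $\Gamma_1$. By (1) it kills $g'_j$ for $j\notin\Gamma_1$.

Each $\operatorname{val}T_i$ is a $g'$-derivative of $E$ by at most $q$ letters of $\Gamma_1$. By our supposition, $\overline{\operatorname{val}T_i}$ has order greater than $\beta-q\ge m\kappa'$. For $\ell=dT\in\mathcal M$, (4) then shows that

$$\ell_0+\sum_i\ell_i\bar v_i=d\cdot\overline{\operatorname{val}T}$$

has $\nu\ge1$. Hence $\ell_0\in X\Lambda$ for every $\ell\in\mathcal M$, and the $\Delta_j$ are linear on all of $\mathcal M$.

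By (3), column operations over $\Lambda$ give $TZ=(H\;\;0)$, where $Z$ is invertible over $\Lambda$ and $H$ is an $m\times m$ matrix over $\Lambda$ that is invertible over $\mathbb D$. Let $W$ consist of the first $m$ rows of $Z^{-1}$, so that $T=HW$. These rows lie in $\mathcal M$. They generate it over $\Lambda$, because $\ell=dW$ implies $\ell Z=(d\;\;0)$.

For $j\in\Gamma_1$ we have $\Delta_jW=H^{-1}\Delta_jT$, whose rows lie in $\mathbb D^mT$ by the choice of $T$. So $\Delta_j\mathcal M\subseteq\mathcal M$.

For $j\notin\Gamma_1$, the only possibly nonzero entry of $\Delta_jT_i$ is $\sum_kT_{ik}c_{kj}\in V'$. It equals $D^{g'}_j\operatorname{val}T_i$ and is unchanged by the bar map. By our supposition its order is at least $\beta-q\ge\kappa'$, so it is zero. By linearity $\Delta_j$ vanishes on $\mathcal M$.

Every iterated image of $(r_0,\dots,r_q)$ under the $\Delta_j$ is therefore in $\mathcal M$. So every iterated $g'$-derivative of $E$ has zero constant term, and $E=0$. ∎

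## 6 Small trees

We prove Theorem 1 under a weaker hypothesis than anchoring: in each grammar, the rows $(\theta(A\to a))_a$ of lexical weights are linearly independent.

The vector $z=(z_A)$ is the unique solution of an equation $z=Oa+Q(z,z,z)$. Here $a$ is the vector of terminals, $O$ is the lexical matrix, and the trilinear map $Q$ describes the branching productions. Add nonterminals with only lexical productions to make $O$ invertible at each rank, and replace $z$ by $O^{-1}z$. This gives an equation of the same form with $O=1$.

So we may assume that both grammars have one nonterminal for each terminal, written with the same name, and that their only lexical productions rewrite it as that terminal with weight 1. Primes refer to the second grammar. We must bound the size of a smallest tree in the support of any nonzero function

$$f=F-F',\qquad F=\sum_A\lambda_Az_A,\qquad F'=\sum_A\lambda'_Az'_A, \tag{5}$$

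where $A$ ranges over rank 0.

### 6.1 Spines

A *context* $u$ is a tree with one leaf replaced by a hole $\Box$, and $u\cdot t$ fills the hole with $t$. All operations extend multilinearly to real combinations of trees. Put

$$\iota t=\sum_Cz_C(t)\,C,\qquad I(t)=(\iota t,\iota't).$$

Thus $\iota t$ is a combination of leaves, $\iota\iota t=\iota t$, and the functions (5) are exactly the linear functions of $I$.

The *spine* of a subderivation with root $A\to B(C,D)$ is the path from the root to the foot of the stub derived from $B$. Induction on derivations shows that each internal node of a derived tree lies on exactly one spine. It also shows that a child that does not continue this spine is the root of the yield of a rank-0 subderivation.

Call a combination $\psi$ of trees *null* if $z_A(u\cdot\psi)=0$ for every rank-0 $A$ and every context $u$. This refers to the first grammar only.

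**Lemma 6.1.** *If $\iota s_1=\iota s_2=0$, then $b(s_1,s_2)$ is null.*

*Proof.* First let $s_1,s_2$ be trees. Split the derivations of $u\cdot b(s_1,s_2)$ according to whether $s_1$ is the yield of a rank-0 subderivation. If it is not, then $s_2$ is. Factoring out that subderivation gives

$$z_A(u\cdot b(s_1,s_2))=\sum_Cz_C(s_1)\,h_C(s_2)+\sum_Cz_C(s_2)\,k_C(s_1),$$

for functions $h_C,k_C$ that depend only on $A,u,b$. Now extend bilinearly. ∎

A *caterpillar* is a tree in which every internal node has a leaf child. A *cherry* is a tree with three nodes.

If $t$ is not a caterpillar, write $t=u\cdot b(s_1,s_2)$ with neither $s_i$ a leaf. Then $u\cdot b(s_1-\iota s_1,s_2-\iota s_2)$ is null, and it differs from $t$ by a combination of smaller trees. By induction, each tree $t$ has a combination $\hat t$ of caterpillars of size at most $|t|$ such that $t-\hat t$ is null.

### 6.2 Contexts as words

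Fix a finite set $\mathcal E$ of trees that contains all leaves and is closed under subtrees. Fix also a finite family $\Psi$ of null combinations. Their members are called *sides*. The *cost* of a side in $\mathcal E$ is its size. Each side in $\Psi$ is given a positive cost that bounds the sizes of its trees.

A slot is a side $s$ together with a choice of left or right. The corresponding letters are the contexts $b(s,\Box)$ or $b(\Box,s)$, each costing one more than $s$. Let $\Gamma_1$ be the letters whose side is in $\mathcal E$. A word $u$ denotes a combination of contexts, and $\|u\|$ is its total cost. For a function $h$ on trees, put

$$h_t=\sum_{u\in\Gamma^*}h(u\cdot t)\,u .$$

Define $U_{B,b}=\sum_uz_B(u\cdot b(x,x))\,u$ and $g_p=Uy_p$. Expanding the first production of a rank-2 derivation gives $U=1+RU$, where

$$R_{A,D}=\sum_{B,C,s}z_C(s)\Big[\theta\big(A\to B(C,D(x,x))\big)\,g_{B(s,\Box)}+\theta\big(A\to B(D(x,x),C)\big)\,g_{B(\Box,s)}\Big].$$

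With the same definitions for the second grammar, (1) holds.

**Lemma 6.2.** *The entries of $R$ lie in $\mathbb R\langle\langle\Gamma_1\rangle\rangle$. This ring has a stable subspace of dimension $O(n^5|\mathcal E|)$ containing $F_t$ for every leaf or cherry $t$.*

*Proof.* Null sides contribute nothing to the sum defining $R$. Induction on length in $U=1+RU$ then shows that $U$ and $R$ use only $\Gamma_1$. So does each $F_t$, by the definition of null. We may therefore work over $\Gamma_1$.

For a tree $t$ that is not a leaf, define a series $\sigma_A(t)$ as follows. Its coefficient at $u$ is the weight of those derivations of $u\cdot t$ from $A$ whose topmost spine contains the root of $t$. For a leaf put $\sigma_A(t)=0$.

Cutting a derivation at the top of the spine through the root of $t$ gives

$$F_t=\sum_AF_A\,\sigma_A(t)\qquad(t\text{ not a leaf}). \tag{6}$$

A spine either ends at a given node or continues into one of its children. So for $s_1,s_2\in\mathcal E$,

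$$\begin{aligned}\sigma_A(b(s_1,s_2))={}&\sum_{B,C,D}\theta(A\to B(C,D))\,z_C(s_1)z_D(s_2)\,U_{B,b}\\&+D^y_{b(\Box,s_2)}\sigma_A(s_1)+D^y_{b(s_1,\Box)}\sigma_A(s_2).\end{aligned} \tag{7}$$

Since $U=1+UR$, the series 1 and the entries of $U$ span a stable space. Consider, in order of size, the $O(n^2|\mathcal E|)$ trees that are in $\mathcal E$ or have the form $j\cdot C$ for a letter $j$ and a leaf $C$. By (7) and Lemma 5.1, including each $\sigma_A(t)$ costs at most $2n$ dimensions. We get a stable space $V_1$ of dimension $O(n^4|\mathcal E|)$.

For a leaf $C$, splitting off the last letter and using (6) gives

$$F_C=\lambda_C+\sum_AF_AK_{A,C},\qquad K_{A,C}=\sum_j\sigma_A(j\cdot C)\,y_j .$$

Each $K_{A,C}$ has the form $\sum_p(k_p-k_pR)g_p$, with rows $k_p$ over $V_1$. Adding all the $K_{A,C}$ and the entries of their rows $k_pR$ gives a stable space $V_2$, still of dimension $O(n^4|\mathcal E|)$.

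Finally, $D^g_jF_C=\sum_AF_A\,D^g_jK_{A,C}$. By the product rule, $\sum_AF_AV_2$ is stable. It contains each $F_A$, and by (6) it contains $F_t$ for every cherry $t$. ∎

**Lemma 6.3.** *Let $m$ and $k$ bound the costs in $\mathcal E$ and $\Psi$ respectively. Consider the pairs of a word $u$ and a leaf or cherry $t$ with $f(u\cdot t)\ne0$. If the least value $\omega$ of $\|u\|+|t|$ is attained at a cherry, then*

$$\omega\le k+O(n^7|\mathcal E|\,m).$$

*Proof.* Let that cherry be $t_0=b_0(a,a')$. For a function $h$ on trees put

$$E(h)=h_{t_0}-\sum_bh_{b(a,a')}R'_{b,b_0}-\sum_A\theta'(A\to b_0(a,a'))\,h_A .$$

For cherries, (6) and (7) hold with arbitrary trees as sides, and so by multilinearity over all of $\Gamma$. Applied to the second grammar they give

$$F'_{b(a,a')}=\sum_{A,B}F'_A\,\theta'(A\to B(a,a'))\,U'_{B,b}.$$

Since $U'(1-R')=1$, we get $E(F')=0$. Thus $E(F)=E(f)$; call this series $E$.

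The coefficient of $u$ in $E(f)$ is $f(u\cdot t_0)$ plus a combination of values $f(u'\cdot t)$, where $t$ is a leaf or cherry and $\|u'\|+|t|<\|u\|+3$. So $E\neq0$, and the least cost of a word in its support is $\omega-3$. The same is true in the coordinates $g'$, because $g'_j$ is $y_j$ plus words of greater cost.

By Lemma 6.2, the expression $E(F)$ meets the hypotheses of Lemma 5.2 with $\beta=O(n^7|\mathcal E|)$. The word supplied by that lemma has at most one side from $\Psi$, so it costs at most $\beta(m+1)+k+1$. ∎

### 6.3 Proof of Theorem 1

List the caterpillars in order of size, and keep those whose vector $I$ is outside the span of the earlier ones. At most $2n$ are kept. For each kept caterpillar, some function (5) is nonzero on it and zero on all earlier ones. Lemma 6.3, with only leaves as sides, shows that its size is $O(n^8)$.

From now on let $\mathcal E$ consist of all leaves and all subtrees of kept caterpillars. Then $|\mathcal E|=O(n^9)$ and $m=O(n^8)$.

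Let $J_k$ be the span of $\{I(t):|t|\le k\}$. We claim that, for $1\le k<\omega$,

$$J_k=J_{\omega-1}\ne J_\omega\ \Longrightarrow\ \omega\le k+O(n^{24}). \tag{8}$$

Choose $f$ that vanishes on trees of size less than $\omega$ but not on all trees of size $\omega$. Let $\Psi$ consist of the combinations $t-\hat t$ for $|t|\le k$, each with cost $|t|$.

Every tree $s$ with $|s|<\omega$ has a combination $\tilde s$ of sides, each of cost at most $|s|$, with $I(\tilde s)=I(s)$. To find it, first express $I(s)$ using trees $t$ of size at most $\min(k,|s|)$. Then write $t=(t-\hat t)+\hat t$, and express $I(\hat t)$ using kept caterpillars of size at most $|t|$.

Consider the pairs of a word $u$ and a tree $t$, not a leaf, with $f(u\cdot t)\ne0$ and $\|u\|+|t|\le\omega$. There is such a pair with $u$ empty. Choose one with $t=b(s_1,s_2)$ as small as possible. We show that $t$ is a cherry.

If exactly one $s_i$ were a leaf, we could move it and $b$ into $u$, making $t$ smaller. If neither is a leaf, Lemma 6.1 applied to each grammar gives $f(u\cdot b(s_1-\tilde s_1,s_2-\tilde s_2))=0$. Therefore

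$$f(u\cdot t)=f(u\cdot b(\tilde s_1,s_2))+f(u\cdot b(s_1,\tilde s_2))-f(u\cdot b(\tilde s_1,\tilde s_2)).$$

Expand the last $\tilde s_2$ into trees. The right-hand side becomes a combination of values $f(uj\cdot t')$, where $j$ is a letter, $|t'|<|t|$ and $\|uj\|+|t'|\le\omega$. When $t'$ is a leaf the last inequality is strict, so the value is zero. The other values are zero by the choice of $t$. This contradicts $f(u\cdot t)\ne0$.

So $t$ is a cherry, and Lemma 6.3 gives (8). The spaces $J_k$ have dimension at most $2n$, so they are constant from some $L(n)=O(n^{25})$ onwards, and all the constants are effective. A function (5) that vanishes on trees of size at most $L(n)$ therefore vanishes everywhere. ∎

## 7 Structural conditions

Let $\phi$ assign an anchor to each nonterminal and fix each terminal, and apply it to right-hand sides node by node. Let $\operatorname{env}(s)$ be the set of environments $e$ for which $e\odot s$ is in the language. For a production $\pi:A\to\tau$ put

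$$\mu_A=\theta(A\to\phi A),\qquad w_\theta(\pi)=\frac{\theta(\pi)}{\mu_A}\prod_{B\text{ in }\tau}\mu_B,$$

where the product is over occurrences of nonterminals. The next lemma is essentially Lemmas 6.1 and 6.2 of Clark (2021a).

**Lemma 7.1.** *Let $G$ be an anchored target.*

*(i) If $A\to\tau$ is a production of $G$, then $\operatorname{env}(\phi A)\subseteq\operatorname{env}(\phi\tau)$. Under SUM the converse holds for productions of legal form.*

*(ii) Under LUA, each production $\pi:A\to\tau$ has an $e\in\operatorname{env}(\phi A)$ such that*

$$\mathbb P_\theta(e\odot\phi\tau)=w_\theta(\pi)\,\mathbb P_\theta(e\odot\phi A)$$

*for all weightings $\theta$ of the productions of $G$ with every $\mu_B\neq0$.*

*Proof.* (i) Any derivation of $e\odot\phi A$ has $A$ at the gap, which gives the inclusion. Conversely, add a production that satisfies the inclusion. By induction on rewriting steps, $\phi$ maps every sentential form of the enlarged grammar into the original language. So the language has not grown, and by SUM the production was already present.

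(ii) Take $e,s$ from the definition of LUA. We claim that every derivation of $e\odot\phi\tau$ derives $\phi\tau$ by $\pi$. For lexical $\pi$ this is the definition.

For branching $\pi$, fix a derivation of $s$ with root $\pi$. In any derivation of $e\odot\phi\tau$, replace the three anchor productions by the three immediate subderivations of this fixed derivation. The result derives $e\odot s$, so by LUA these three are the children of a node labelled $\pi$. This proves the claim.

The two probabilities are thus the same outside weight multiplied by $\theta(\pi)\prod_B\mu_B$ and by $\mu_A$ respectively. ∎

**Lemma 7.2.** *Every target in $\mathcal C$ is identifiable.*

*Proof.* Let $(G,\theta)\in\mathcal C$. Let $(G',\theta')$ be an anchored target of no greater size with the same distribution, and with anchoring $\phi'$.

Given $A$, take any $A'$ with $A'\to\phi A$ in $G'$, and any $B$ with $B\to\phi'A'$ in $G$. Then

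$$\operatorname{env}(\phi B)\subseteq\operatorname{env}(\phi'A')\subseteq\operatorname{env}(\phi A).$$

By Lemma 7.1(i), $B\to\phi A$ is in $G$. So $B=A$ and the three sets are equal.

The sets $\operatorname{env}(\phi A)$ are distinct by the same lemma, and $G'$ has no more nonterminals than $G$. Hence each $A$ has exactly one $A'$, and $A\mapsto A'$ is a bijection. Identify $A'$ with $A$. Then $\phi$ anchors both grammars. Their start symbols agree, since only the anchor of the start symbol is a tree of the language on its own.

By Lemma 7.1(i), every production of $G'$ is in $G$. By (ii), $w_{\theta'}=w_\theta$.

The product of $w_\theta$ over a derivation from $A$ telescopes to the probability of that derivation divided by $\mu_A$. In a target the derivations from each nonterminal have total probability one, since any deficit would pass up to $S$. So $w_\theta$ determines every $\mu_A$, and hence $\theta'=\theta$. ∎

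From now on $L$ abbreviates $L(2n)$, which we may assume is at least $2n$.

**Lemma 7.3.** *Let $(G,\theta)\in\mathcal C$ be $M$-bounded. Let $\eta\ne0$ be a real function on its productions that sums to zero at each nonterminal. Then for some $t$ with $|t|\le L$, the derivative of $\mathbb P_\theta(t)$ in the direction $\eta$ is nonzero.*

*Proof.* Form a weighted grammar $G[\eta]$ by adding to $G$ a dotted copy $\dot A$ of each nonterminal, with these productions:

- $\dot A\to\tau$, with weight $\eta(A\to\tau)$;
- for each branching $A\to\tau$, the three productions for $\dot A$ obtained by dotting one position of $\tau$, each with weight $\theta(A\to\tau)$;
- a production of weight 1 from $\dot A$ to a new terminal of its own.

The start symbol is $\dot S$. There are at most $2n$ terminals, and the lexical rows are independent. The difference between the tree weights of $G[\eta]$ and $G[0]$ is the derivative in question on trees over $\Sigma$, and zero on all other trees. By Section 6, if the derivative vanishes up to size $L$, then it vanishes everywhere.

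In that case $w_\theta$ has derivative zero, by Lemma 7.1(ii). With $\gamma_A=\eta(A\to\phi A)/\mu_A$, this says that

$$\frac{\eta(A\to\tau)}{\theta(A\to\tau)}=\gamma_A-\sum_{B\text{ in }\tau}\gamma_B .$$

Let $\mathbf J_{A,B}$ be the expected number of occurrences of $B$ produced by rewriting $A$ once. Multiplying by $\theta(A\to\tau)$ and summing over $\tau$ gives $\gamma=\mathbf J\gamma$. Expected sizes are finite, so $\mathbf J^k\to0$. Thus $\gamma=0$ and $\eta=0$, a contradiction. ∎

### 7.1 Estimators

Our learner uses only the empirical distribution $\hat{\mathbb P}$. In the Euclidean norm, $\|\hat{\mathbb P}-\mathbb P\|$ has expectation at most $N^{-1/2}$, and changing one observation changes it by at most $\sqrt2/N$. McDiarmid's inequality therefore gives, with probability at least $1-\delta$,

$$\|\hat{\mathbb P}-\mathbb P\|\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt N}\le r,\qquad r^2=\frac{2\lceil\log_2(2/\delta)\rceil}{N}. \tag{9}$$

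Algorithm A instead estimates a divergence between terminals $a$ and $b$. It omits the production from the nonterminal anchored by $a$ to an observed terminal $b$ only when this estimate is infinite. That requires an environment $e$ such that $e\odot a$ is seen more than $\sqrt N$ times and $e\odot b$ is never seen. We use no other property of Algorithm A.

*Proof of Theorem 3.* It is undecidable whether a nondeterministic two-tape automaton accepts all of $\{0,1\}^*\times\{0,1\}^*$ (Fischer and Rosenberg, 1968).

Modify the accepted relation by appending an arbitrary letter to each component, and then adding all pairs with an empty component. This does not change the answer. It ensures that if any pair is rejected, then for each letter $a$ some pair $(ua,va)$ is rejected.

Represent the accepted pairs, other than the empty pair, by an automaton that reads one letter per transition. Let it have initial state $Q_0$ and a single final state $Z$ with no outgoing transitions. Let every other state record the parity of the number of letters read.

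*The grammar.* Each nonterminal has exactly one lexical production, to an anchor of its own, which we write with the same name. The nonterminals of rank 0 are $S$ and $C$, with the one branching production $S\to T(C,C)$.

Abbreviate $X\to X_1(C,X_2(x,x))$ as $X\to X_1X_2$. Trees other than the leaf $S$ will be right-branching with all leaves $C$, and we identify them with the strings of their internal labels. The remaining productions are:

- $T\to\#W\mid\#Q_0\mid\#Z$;
- $W\to aW\mid Wa$, for $a\in\{0,1\}$;
- $Q\to aQ'$ or $Q\to Q'a$, for each transition from $Q$ to $Q'$ that reads $a$ on the first or second tape respectively;
- $T\to X^\circ X\mid X^\bullet X^\circ$, where $X$ is a state or one of $0,1,\#$, and $X^\circ,X^\bullet$ are new nonterminals.

The grammar is LUA, because every production is used in a tree with just one derivation. The leaf $S$, the strings of length at most two, and the strings $\#aW$, $\#Wa$, $Q^\circ aQ'$ and $Q^\circ Q'a$ suffice.

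The environments of $W$ are the strings $\#u\Box v^{\mathrm{rev}}$. The symbol $Z$ fits such an environment exactly when $(u,v)$ is in the relation. If no pair is rejected, SUM therefore fails by Lemma 7.1(i).

Suppose that some pair is rejected. We check that every new production adds a tree.

- A new production for $S$ adds the leaf $C$ or a new one-letter string. One for $C$, or one of the form $X\to X_1(X_2(x,x),C)$, adds a tree with a left child other than $C$.
- The nonterminals $T$, $X$, $X^\circ$ and $X^\bullet$ have the respective environments $\Box$, $X^\circ\Box$, $X^\bullet\Box$ and $\Box X^\circ$. Each admits only strings that the nonterminal already derives.
- For $W$, the environment $\#\Box$ deals with all new right-hand sides except those of the forms $Q$, $aQ$ and $Qa$, with $Q$ a state. If $Q\ne Z$, parity shows that one of $\#\Box$ and $\#0\Box$ gives a new string. If $Q=Z$, a rejected pair $(ua,va)$ gives one.

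So SUM holds exactly when some pair is rejected.

*The probabilities.* Let $m$ be the number of productions. Give each of the four branching productions of $W$ probability $1/(8m)$, and use the uniform distribution at every other nonterminal. A chain of states or of $W$s stops with probability at least $1/m$ at each step, so this is an $8m$-bounded target. This proves the first assertion.

Now suppose that the shortest rejected pair has total length $K$. To succeed, Algorithm A must omit the lexical production $W\to Z$. If $Z$ fits the environment $e$ of a pair of total length $k$, then

$$\mathbb P(e\odot W)\le p_0\,2^k(8m)^{-k}\le p_0\,m^{-k}\le\mathbb P(e\odot Z),$$

where $p_0$ is the common probability of the first two productions.

Given that at least one of these two trees is seen, the chance that the first is seen more than $\sqrt N$ times and the second never is at most $2^{-\sqrt N}$. Summing over these environments gives at most $N2^{-\sqrt N}$. The other environments of $W$ appear in the sample with total probability at most $N2^{-K}$. So the probability of success is at most $N(2^{-\sqrt N}+2^{-K})$.

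If a computable $N_0$ existed, taking $N=\max(N_0(n,8m),100)$ would give $K\le\log_2(4N)$. We could then decide universality by testing all pairs up to that length. ∎

## 8 Algorithm

A *skeleton* is an unweighted anchored grammar over $\Sigma$. It has at most $n$ nonterminals and $O(n^4)$ productions, so there are finitely many up to isomorphism. Let $\Theta(H)$ be the compact set of nonnegative weightings of a skeleton $H$ that sum to one at each nonterminal. Write $\|\cdot\|_L$ for the Euclidean norm restricted to trees of size at most $L$.

> **Algorithm B**
>
> **Input:** trees $t_1,\dots,t_N$ and a confidence parameter $\delta$.
>
> 1. Let $\Sigma$ be the set of terminals seen. Compute $L$, $\hat{\mathbb P}$, and $r$ from (9).
> 2. Go through the skeletons $H$ in order of size. At the first one for which some $\theta'\in\Theta(H)$ satisfies $\|\mathbb P_{\theta'}-\hat{\mathbb P}\|_L\le r$, return $H$ and such a $\theta'$.
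> 3. If there is none, return an arbitrary grammar.
>
> **Rational version:** let $\hat M$ be the largest positive integer with $2r<\hat M^{-4L}$, or 1 if there is none. In step 2 allow only those $\theta'$ whose entries have a common denominator at most $\hat M$.

Step 2 asks for a solution of finitely many polynomial inequalities with rational coefficients. It is effective by the Tarski–Seidenberg theorem.

In an anchored target, each terminal occurs in a tree with fewer than $2n$ nodes that is derived by at most $3n$ productions. To see this, follow a shortest chain of nonterminals from $S$ to one that emits the terminal, and rewrite everything else as anchors. Call these the *covering trees*. Under (9), the learner sees all of $\Sigma$ once $r$ is less than their probabilities.

**Lemma 8.1.** *Let $(G,\theta)$ be an anchored target, and let $\theta'\in\Theta(H)$ satisfy $\|\mathbb P_{\theta'}-\mathbb P_\theta\|_L=0$. Then $\mathbb P_{\theta'}=\mathbb P_\theta$. If the target is identifiable and $H$ is no larger than $G$, then $(H,\theta')$ is isomorphic to $(G,\theta)$.*

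*Proof.* The covering trees force each anchor production of $H$ to have positive weight. So Theorem 1 applies, and deleting the productions of weight zero leaves an anchored target with the same distribution. Under the further hypotheses it is isomorphic to $(G,\theta)$. Since $H$ is no larger than $G$, nothing was deleted. ∎

In the upper bounds below we assume that (9) holds.

*Proof of Theorem 2(a).* Fix an identifiable target $(G,\theta)$ and $\epsilon>0$. By Lemma 8.1 and compactness, there is a $\gamma>0$ with the following property. If $H$ is no larger than $G$, $\theta'\in\Theta(H)$ and $\|\mathbb P_{\theta'}-\mathbb P_\theta\|_L<\gamma$, then $H$ is isomorphic to $G$ and $\theta'$ is within $\epsilon$ of $\theta$.

With $\delta=1/N$ we have $r\to0$. So for large $N$, all terminals are seen and $2r<\gamma$. The target passes the test in step 2. The output is therefore no larger than $G$ and within $2r$ of it in $\|\cdot\|_L$, as required.

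Lemma 7.2 and the example in Section 3 give the proper inclusion.

By Lemma 8.1, a target is identifiable exactly when the equations $\|\mathbb P_{\theta'}-\mathbb P_\theta\|_L^2=0$, over the skeletons no larger than $G$, have no solution other than the target itself. For rational $\theta$ this is a sentence in the first-order theory of the reals, which is decidable. ∎

For (b) we need a quantitative fact. Suppose that a nonempty set $Y\subseteq\mathbb R$ is defined by an existential formula with $k$ quantified variables, using integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of at most $b$ bits. Then

$$\inf Y>0\ \Longrightarrow\ \inf Y\ge2^{-b\,d^{O(k)}}. \tag{10}$$

Indeed, quantifier elimination describes $Y$ by univariate integer polynomials with coefficients of $b\,d^{O(k)}$ bits (Basu et al., 2006, Theorem 14.16). The infimum is a root of one of the nonzero ones, and Cauchy's root bound gives (10).

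*Proof of Theorem 2(b).* Let $\mathcal K$ be the set of all $M$-bounded weightings of the target's skeleton $G$. It consists of those $\theta\in\Theta(G)$ with all entries at least $1/M$ for which the equation $m=\mathbf 1+\mathbf Jm$ has a solution with entries in $[1,M]$. So $\mathcal K$ is compact. All its members are in $\mathcal C$, since the three conditions depend only on the skeleton.

For a skeleton $H$ no larger than $G$, put

$$\Phi(\theta,\theta')=\|\mathbb P_\theta-\mathbb P_{\theta'}\|_L^2\qquad(\theta\in\mathcal K,\ \theta'\in\Theta(H)).$$

A derivation of a tree of size at most $L$ uses at most $2L$ productions. So $\Phi$ is an integer polynomial in $O(n^4)$ variables, of degree at most $4L$, with coefficients of $O(L\log n)$ bits.

If $H$ is not isomorphic to $G$, then $\min\Phi>0$ by Lemmas 7.2 and 8.1.

If $H=G$, then the infimum of $\Phi/\|\theta-\theta'\|^2$ over $\theta\ne\theta'$ is positive. Otherwise, take a sequence along which this ratio tends to zero, and along which $\theta$, $\theta'$ and $(\theta'-\theta)/\|\theta'-\theta\|$ all converge. The first two limits coincide by Lemma 8.1. The third is then a unit direction in which $\mathbb P_\theta(t)$ has derivative zero for all $|t|\le L$. This contradicts Lemma 7.3.

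Each of these numbers is the infimum of a set defined by an existential formula in $\theta,m,\theta'$. By (10), they are all at least $M^{-c_0}$ for some $c_0=2^{O(n^4\log n)}$, and we may take $c_0\ge6n$.

Suppose that $4r^2<M^{-c_0}\epsilon^2$. The covering trees have probability at least $M^{-3n}>r$, so all terminals are seen. The output is no larger than $G$ and has $\Phi\le4r^2$. It therefore has the skeleton $G$, and its parameters are within $\epsilon$ of the target's. Solving for $N$ in (9) gives the bound. ∎

*Proof of Theorem 2(c).* Let $N>8M^{8L}\lceil\log_2(2/\delta)\rceil$, so that $2r<M^{-4L}$. Then all terminals are seen, $\hat M\ge M$, and the target passes the test.

Let the output have common denominator $M'\le\hat M$. On each tree of size at most $L$, its probability differs from the target's by an integer multiple of $(MM')^{-2L}$. The difference is also at most

$$2r<\hat M^{-4L}\le(MM')^{-2L}.$$

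So it is zero, and Lemma 8.1 gives both positive assertions.

For the lower bound, put $m=n-4$ and take the skeleton with start symbol $A_0$ and productions

$$A_i\to a_i\mid F(A_{i+1},C)\quad(0\le i<m),\qquad A_m\to a_m\mid b,\qquad C\to c,\qquad F\to f.$$

It is anchored and unambiguous. It is also SUM. A new production for $F$ makes the language infinite, one for $C$ gives a right child other than $c$, and one for $A_i$ gives a new tree in the unique environment of $a_i$.

Give each branching production probability $1/M$. Form two targets by giving $A_m\to b$ probability $1/M$ in one and $1-1/M$ in the other. Their distributions are distinct, but agree outside an event of probability $M^{-m}$. So samples of size $N$ are at total variation distance at most $NM^{-m}$. A learner that succeeds on both with probability $2/3$ needs $NM^{-m}\ge1/3$. ∎
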